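# Coordinate-Wise Preconditioning for Stochastic Variational Inequalities: Polynomial under Monotonicity, Exponential under the Minty Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Normalizing a stochastic sample by an independent one gives an oracle whose mean is the operator times an unknown positive gain. Oikonomidis, Quan, Schuurmans and Patrinos showed that such an oracle suffices to solve Minty variational inequalities beyond Lipschitz continuity. They left open the coordinate-wise case, where every coordinate has its own gain. We show that the answer depends on monotonicity. Under the Minty condition, gains arbitrarily close to one force every algorithm to make a number of calls exponential in the dimension. We determine, up to a constant, the accuracy at which this happens. For monotone operators, we give a coordinate-wise method with polynomial complexity for every fixed range of gains, however they vary. It needs only Lipschitz continuity of the preconditioned operator, allows heavy-tailed noise or one-bit feedback, and depends polylogarithmically on the size of the operator.

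## 1 Introduction

Normalization is the usual way to stabilize stochastic methods for variational inequalities (VIs) whose operator $F$ grows quickly. Oikonomidis et al. (2026) use the estimator $G(x,\xi)/(L_0+L_1\|G(x,\zeta)\|)$, built from two independent unbiased samples of $F(x)$. Its mean is a positive multiple of $F(x)$, so it inherits the Minty inequality
$$\langle F(x),x-x^\star\rangle\ge0\qquad\text{for all }x. \tag{1}$$
This leads to a dimension-free polynomial rate under an assumption weaker than $(L_0,L_1)$-Lipschitz continuity.

Practical optimizers normalize each coordinate separately, and those authors name this extension as an open direction. The mean of the coordinate-wise estimator is $F(x)$ multiplied by a positive *diagonal matrix*. This matrix depends on the noise law at $x$, so it is unknown and need not settle along a run. In minimization the result is still a descent direction. For VIs, diagonal gains destroy both (1) and monotonicity, and it is unclear whether any method can recover from them.

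Our contributions are as follows.

- **Under the Minty condition, no method can.** Suppose the gains lie in $[1/\chi,\chi]$ for some $\chi\in(1,2]$. Reaching $\|F(x)\|\le c(\chi-1)L_0R$ from distance $R$ takes $\exp(\Omega((\chi-1)^2n))$ calls in dimension $n$ (Theorem 4.1). This holds without noise, for $L_0$-Lipschitz operators with a unique zero. The threshold is sharp up to a constant (Proposition 4.3).
- **Under monotonicity, a coordinate-wise method can.** For every fixed $\chi$, Algorithm 1 has polynomial complexity (Theorem 4.5). Its exponent grows only like $\log\chi$. The bound involves no Lipschitz constant or growth rate of $F$.

Both results concern methods that see only the preconditioned oracle. The lower bound does not apply to methods that also use the raw samples.

### 1.1 Notation

We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_q$ for the $\ell^q$ norm. The projection onto a closed convex set $Q$ is $P_Q$, and its normal cone is $N_Q$. A box is a product of compact intervals. We set $t_+=\max\{t,0\}$. The symbols $c$ and $O(\cdot)$ involve only absolute constants.

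## 2 Related work

**Beyond Lipschitz continuity.** VIs with $(L_0,L_1)$-Lipschitz operators are studied by Vankov et al. (2025), Choudhury and Loizou (2025) and Rudomanov et al. (2026). Preconditioned Lipschitz continuity is used by Quan et al. (2026) and by Oikonomidis et al. (2026), the work closest to ours. Normalization by an independent sample goes back to Andradóttir (1996).

**Variable metrics and inexact oracles.** The published analyses we know require the distortion of a monotone operator to be small or to settle. Combettes and Vũ (2014) impose a summability condition on the changes of the metric. The bounds of Beznosikov et al. (2022) for Adam-type scalings contain the average rate of change of the scaling. The relative error tolerated by the extragradient method in Vasin et al. (2025) tends to zero as the condition number grows. Sign methods for minimization need no such restriction (Bernstein et al., 2018).

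**Techniques.** Our outer iteration is an implicit step of the best-response dynamics, whose Lyapunov analysis for monotone games is due to Hofbauer and Sandholm (2009). It is also related to the anisotropic proximal point method of Laude and Patrinos (2023).

Our inner iteration discretizes a fractional derivative. Fractional order is known to enlarge linear stability regions (Matignon, 1996), and has been applied to game dynamics (Ahmed et al., 2008) and quadratic minimization (Yarotsky, 2025). Summing monotonicity inequalities against a kernel is the multiplier idea of Zames and Falb (1968).

The lower bound adapts the path constructions of Lin and Sternfeld (1985), Hirsch et al. (1989) and Rubinstein (2016), and hides the path as in Carmon et al. (2020). The new step is to turn such a field into a Minty operator by slightly rescaling its coordinates.

## 3 Problem statement and algorithm

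### 3.1 Problem statement

We seek $x^\star\in C$ such that $\langle F(x^\star),x-x^\star\rangle\ge0$ for all $x\in C$. Here $C$ is either $\mathbb R^n$ or a box. In the first case we measure the error by $\|F(x)\|$, and in the second by
$$\operatorname{Gap}_C(x)=\max_{u\in C}\langle F(x),x-u\rangle .$$

**Definition 3.1.** Let $L_0>0$, $L_1\ge0$ and $\mathcal K(y)_i=y_i/(L_0+L_1|y_i|)$. We call $F$ *coordinate-wise $\mathcal K$-Lipschitz* if $T=\mathcal K\circ F$ is $1$-Lipschitz on $C$.

Every $L_0$-Lipschitz operator qualifies. The examples below are verified in Appendix A.

**Example 3.2.** Let $F_i(x)=A_i(x)+\varphi_i(x_i)$ with continuously differentiable terms. Suppose that on $C$ the map $A$ is monotone and $\ell$-Lipschitz, $|A_i|\le a$, and $0\le\varphi_i'\le(1+|\varphi_i|)^2$. Then Definition 3.1 holds with $L_0=2\ell+2(1+a)^2$ and $L_1=\sqrt{2L_0}$. One may take $\varphi_i=\tan$ on a box arbitrarily close to the poles, where the usual Lipschitz and $(L_0,L_1)$ constants blow up.

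**Definition 3.3.** Let $\chi\ge1$, $p\in(1,2]$ and $\tau\ge0$. A *rescaled oracle* answers a query $x$ with a vector $\widehat T$ such that, conditionally on the past,
$$\mathbb E\,\widehat T_i=c_iT_i(x),\qquad \chi^{-1}\le c_i\le\chi,\qquad \mathbb E|\widehat T_i-c_iT_i(x)|^p\le\tau^p\qquad\text{for all }i.$$
The gains $c_i$ are unknown. They may depend on $x$ and on the whole past.

**Example 3.4 (independent normalization).** Suppose $\mathbb E\,G(x,\xi)=F(x)$ and $\mathbb E|G_i(x,\xi)-F_i(x)|^p\le\sigma^p$. For independent copies $\xi,\zeta$, the estimator
$$\widehat T_i=\frac{G_i(x,\xi)}{L_0+L_1|G_i(x,\zeta)|}$$
is a rescaled oracle with $\chi=1+L_1\sigma/L_0$ and $\tau=4\sigma/L_0$.

**Example 3.5 (one bit per coordinate).** Let $L_1>0$, $r=L_0/L_1$ and $\widehat T_i=\operatorname{sign}(F_i(x)+\xi_i)/L_1$. Suppose that $\xi_i$ has median zero and that, on $[-r,r]$, it has a density with values in $[1/(\beta r),\beta/r]$. Its law may depend on $x$ and need not have any moments. This is a rescaled oracle with $\chi=4\beta$, $p=2$ and $\tau=1/L_1$.

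### 3.2 Algorithm

Following the mean of the oracle fails even for a rotation. Take $T(x)=(x_2,-x_1)$, with gains $(\chi^{-1},\chi)$ when $x_1x_2>0$ and $(\chi,\chi^{-1})$ otherwise. The flow $\dot x_i=-c_iT_i(x)$ multiplies $\|x\|$ by $\chi$ in every quarter turn.

Our method has two levels. The outer level solves the VI on a small copy of $C$ containing the current point. On that copy, coordinates with a large operator value have constant sign, so we fix them at an endpoint. The remaining coordinates form a Lipschitz problem. The inner level solves it by stepping from a power-law average of all earlier iterates, which damps rotations at every frequency.

When discussing the algorithm we assume $L_1>0$ and choose units in which $L_0=L_1=1$. To do so, multiply $x$ and $\widehat T$ by $L_1$, and multiply $F$ by $L_1/L_0$. Gaps are then multiplied by $L_1^2/L_0$.

Let $C$ be a box of diameter $R_C$. For an accuracy parameter $\rho\in(0,1]$, set
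$$q=2+\log_2\chi,\qquad \alpha=\frac1{20q},\qquad \lambda=\frac1{1+8\chi^2R_C},$$
$$\gamma=\frac{\rho^2}{16\sqrt n},\qquad \nu=\frac{\rho^2}{16\chi},\qquad K=\big\lceil(\gamma\rho^2)^{-1/\alpha}\big\rceil .$$
Define weights by $w_1=\alpha$ and $w_{j+1}=w_j(j-\alpha)/(j+1)$. Let $\psi(t)=\operatorname{sign}(t)|t|^{1/(q-1)}$, applied coordinate-wise. The routine $\operatorname{Est}(x)$ averages $b$ oracle answers at $x$ into $\overline T$ and returns $h_i=\operatorname{sign}(\overline T_i)(|\overline T_i|-\nu)_+$.

> **Algorithm 1.** Input: $y^0\in C$, $\rho$, $b$, $N$. For $t=0,\dots,N-1$:
>
> 1. Set $Q=(1-\lambda)y^t+\lambda C$ and $h=\operatorname{Est}(y^t)$.
> 2. For each $i$ with $|h_i|\ge1/(4\chi)$, replace the $i$-th interval of $Q$ by its lower endpoint if $h_i>0$, and by its upper endpoint otherwise. Call the result $Q'$, and set $\bar y=P_{Q'}(y^t)$.
> 3. For $k=0,\dots,K-1$, set
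> $$z^k=\bar y+\sum_{j=1}^kw_j(x^{k-j}-\bar y),\qquad h^k=\operatorname{Est}(z^k),\qquad x^k=P_{Q'}\big(z^k-\gamma\psi(h^k)\big).$$
> 4. Choose $y^{t+1}$ uniformly at random among $x^0,\dots,x^{K-1}$.

Each coordinate uses only its own oracle answers, the common parameters and the random index in Step 4.

## 4 Convergence analysis

We first show that the Minty condition is insufficient. The proofs of the next three results are in Appendix C.

**Theorem 4.1.** There is an absolute constant $c>0$ with the following property. Let $C=\mathbb R^n$, $\chi\in(1,2]$, $L_0,R>0$ and $L_1\ge0$. Consider any randomized algorithm that makes $J$ oracle calls and returns $\hat x$. There exist an operator $F$ and a rescaled oracle with $\tau=0$ such that:

1. $F$ is $L_0$-Lipschitz and has a unique zero $x^\star$, with $\|x^\star\|=R$;
2. $\langle F(x),x-x^\star\rangle>0$ for all $x\ne x^\star$;
3. $\mathbb P\{\|F(\hat x)\|\le c(\chi-1)L_0R\}\le27(J+1)^2e^{-c(\chi-1)^2n}$.

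These operators satisfy all the operator assumptions of Oikonomidis et al. (2026). Their method, with its scalar normalization, therefore solves the same problems at a dimension-free polynomial rate. The obstruction also arises from unbiased samples.

**Corollary 4.2.** Let $L_1>0$. Theorem 4.1 remains true, for a suitable bounded unbiased oracle $G$, if the algorithm instead receives
$$\big(\operatorname{sign}G_i(x,\xi)\big)_i\qquad\text{or}\qquad\left(\frac{G_i(x,\xi)}{\max\{L_0,L_1|G_i(x,\zeta)|\}}\right)_i .$$

The accuracy in Theorem 4.1 has the right order.

**Proposition 4.3.** Let $C=\mathbb R^n$, $L_1=\tau=0$ and $1<\chi\le1.1$. Let $F$ be $L_0$-Lipschitz and satisfy (1), with $\|x^0-x^\star\|\le R$. The iteration
$$z^k=x^k-\tfrac14\widehat T(x^k),\qquad x^{k+1}=x^k-\tfrac1{36}\widehat T(z^k)$$
reaches $\|F(x^k)\|\le21(\chi-1)L_0R$ for some $k\le2(\chi-1)^{-2}$.

Monotonicity removes this threshold. The remaining proofs are in Appendix B.

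**Assumption 4.4.** On $C$, the operator $F$ is monotone and satisfies Definition 3.1 with $L_0=L_1=1$. It is accessed through a rescaled oracle.

**Theorem 4.5.** Let Assumption 4.4 hold on a box $C$. Let $\varepsilon>0$, $\eta\in(0,1)$ and $M\ge\operatorname{Gap}_C(y^0)$. Run Algorithm 1 with
$$\rho=\min\Big\{1,\frac{\lambda^2\varepsilon\eta}{4n}\Big\},\qquad N=\Big\lceil\frac1\lambda\log\Big(2+\frac{4M}{\varepsilon\eta}\Big)\Big\rceil,\qquad b=1+\Big\lfloor\Big(\frac{4nN(K+1)\tau^p}{\eta\nu^p}\Big)^{\frac1{p-1}}\Big\rfloor .$$
Then $\operatorname{Gap}_C(y^N)\le\varepsilon$ with probability at least $1-\eta$. The number of oracle calls is at most
$$B^{\,O(\log(2\chi))/(p-1)}\,\big(\log(e+M)\big)^{p/(p-1)},\qquad B=\frac{2n\chi(1+R_C)(1+\tau)(1+1/\varepsilon)}{\eta}.$$

**Corollary 4.6.** Let Assumption 4.4 hold on $\mathbb R^n$, and suppose $F$ has a zero within distance $R\ge1$ of $y^0$. Fix $\chi$ and $p$. Applied to the box $y^0+[-2R,2R]^n$, Algorithm 1 achieves $\|F(y^N)\|\le\varepsilon$ with probability at least $1-\eta$. The number of calls is polynomial in
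$$n,\quad R,\quad \tau,\quad 1/\varepsilon,\quad 1/\eta,\quad \log(e+\|F(y^0)\|).$$

**Corollary 4.7.** Let Assumption 4.4 hold on a box. Run Algorithm 1 indefinitely. In iteration $t$, use $\rho=(t+1)^{-2}$ and a batch size with $b^{p-1}\ge2n(K+1)(t+1)^2(\tau/\nu)^p$. Then the distance from $y^t$ to the solution set tends to zero almost surely.

For Example 3.4 with $p=2$, the exponent in Theorem 4.5 is $O(\log(2+L_1\sigma/L_0))$. Batching alone cannot give this result, since averaging removes the noise but leaves the gains. We have not optimized the constant in the exponent, and it is large.

## 5 Conclusion

Under the Minty condition, an unknown scalar gain is harmless, while unknown coordinate-wise gains make the problem exponentially hard. Under monotonicity, coordinate-wise gains in any fixed range can be handled at polynomial cost, well beyond Lipschitz continuity.

Several questions remain. Our method uses batches, and we do not know whether its exponent must grow with $\chi$. Our lower bound needs many independent gains, so it does not cover two players who each normalize their own gradient. Finally, Corollary 4.2 treats the normalizer $\max\{L_0,L_1|G_i|\}$. For the sum in Example 3.4, Theorem 4.1 rules out only guarantees based on the properties in Definition 3.3.

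## A Verification of the examples

**Example 3.2.** We have
$$\nabla T=\operatorname{diag}\Big(\frac{L_0}{(L_0+L_1|F_i|)^2}\Big)\big(\nabla A+\operatorname{diag}(\varphi_i')\big).$$
The term containing $\nabla A$ has norm at most $\ell/L_0\le1/2$. The other term also has norm at most $1/2$, because $(L_0+L_1|F_i|)^2\ge2L_0(1+a+|F_i|)^2\ge2L_0\varphi_i'$.

**Example 3.4.** We apply the argument of Oikonomidis et al. (2026, Lemma 4.3) to one coordinate. Write $G,G'$ for the two samples. By independence,
$$c_i=\mathbb E\,\frac{L_0+L_1|F_i|}{L_0+L_1|G_i'|}.$$
The triangle inequality gives $c_i\le1+L_1\sigma/L_0$, and Jensen's inequality gives $c_i\ge(1+L_1\sigma/L_0)^{-1}$. Also,
$$|\widehat T_i-T_i|\le\big(|G_i-F_i|+|G_i'-F_i|\big)/L_0 .$$
The right side has $L^p$ norm at most $2\sigma/L_0$. Centering at most doubles this bound.

**Example 3.5.** By symmetry, suppose $f=F_i(x)\ge0$. The mean of $\operatorname{sign}(f+\xi_i)$ is nondecreasing in $f$ and at most one. For $f\le r$ it equals $2\,\mathbb P(-f<\xi_i<0)$. It therefore lies between $2/\beta$ and $2\beta$ times $\min\{f/r,1\}$. The number $L_1T_i(x)$ lies between $1/2$ and $1$ times the same quantity.

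## B Analysis of Algorithm 1

### B.1 Useful results

We use two published inequalities.

- If $X_j$ are real martingale differences and $1\le p\le2$, then $\mathbb E|\sum_jX_j|^p\le2\sum_j\mathbb E|X_j|^p$ (von Bahr and Esseen, 1965).
- For $2\le q<\infty$, convolution with $(1/m)_{m\ne0}$ has norm $\pi\cot(\pi/(2q))\le2q$ on $\ell^q(\mathbb Z)$ (Bañuelos and Kwaśnicki, 2019).

By the binomial series, $1-\sum_{j\ge1}w_jz^j=(1-z)^\alpha$ for $|z|\le1$. The weights are positive and sum to one. Induction gives
$$\sum_{j>k}w_j=\prod_{l=1}^k\Big(1-\frac\alpha l\Big)\le(k+1)^{-\alpha}. \tag{2}$$

### B.2 Oracle bounds

Call $h=\operatorname{Est}(x)$ *accurate* if, for every $i$,
$$h_iT_i(x)\ge0\qquad\text{and}\qquad |T_i(x)|/\chi-2\nu\le|h_i|\le\chi|T_i(x)|. \tag{3}$$

**Lemma B.1.** Given the past, an estimate is inaccurate with probability at most $2n\tau^p/(b^{p-1}\nu^p)$.

*Proof.* Let $\bar c_i\in[1/\chi,\chi]$ be the average gain over the batch. The error $\overline T_i-\bar c_iT_i(x)$ is an average of $b$ martingale differences, so its $p$-th moment is at most $2\tau^p/b^{p-1}$. By Markov's inequality and a union bound, all these errors are at most $\nu$ in absolute value, except with the stated probability. In that case, soft thresholding at $\nu$ gives (3). ∎

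### B.3 The outer step

**Lemma B.2.** Let $y\in C$ and $y^+\in Q=(1-\lambda)y+\lambda C$. Then
$$\operatorname{Gap}_C(y^+)\le(1-\lambda)\operatorname{Gap}_C(y)+\operatorname{Gap}_Q(y^+)/\lambda .$$

*Proof.* Write $y^+=(1-\lambda)y+\lambda v$ with $v\in C$. Then $\operatorname{Gap}_Q(y^+)=\lambda\max_{u\in C}\langle F(y^+),v-u\rangle$, so
$$\operatorname{Gap}_C(y^+)=(1-\lambda)\langle F(y^+),y-v\rangle+\operatorname{Gap}_Q(y^+)/\lambda .$$
Since $y-y^+=\lambda(y-v)$, monotonicity gives $\langle F(y^+),y-v\rangle\le\langle F(y),y-v\rangle\le\operatorname{Gap}_C(y)$. ∎

### B.4 The inner iteration

The inner recursion averages only over the past, whereas monotonicity gives inequalities symmetric in time. The next lemma connects the two.

**Lemma B.3.** Let $g$ be a finitely supported real sequence that vanishes for $k<0$. Define $u_k=0$ for $k<0$ and $u_k=\sum_{j\ge1}w_ju_{k-j}+g_k$ for $k\ge0$. Then
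$$\sum_{l\ne k}w_{|k-l|}(u_k-u_l)=g_k+(Ug)_k ,$$
where $U$ is an isometry of $\ell^2(\mathbb Z)$ of the form
$$U=\frac{\sin\pi\alpha}{\pi\alpha}I+E,\qquad \|E\|_{\ell^q\to\ell^q}\le\frac18 .$$

*Proof.* The terms with $l<k$ sum to $g_k$. Write $\hat g(\omega)=\sum_kg_ke^{ik\omega}$. Since $2\alpha<1$, the function $(1-z)^{-\alpha}$ belongs to the Hardy space $H^2$. Thus $u\in\ell^2$ and $\hat u=(1-e^{i\omega})^{-\alpha}\hat g$.

The terms with $l>k$ sum to a sequence with Fourier transform
$$(1-e^{-i\omega})^\alpha\,\hat u(\omega)=e^{-i\alpha(\omega-\pi)}\,\hat g(\omega),\qquad0<\omega<2\pi .$$
The multiplier has modulus one, so it defines an isometry $U$. Its convolution kernel is
$$\frac1{2\pi}\int_0^{2\pi}e^{-i\alpha(\omega-\pi)-im\omega}\,d\omega=\frac{\sin\pi\alpha}{\pi(m+\alpha)} .$$
Let $E$ be the part with $m\ne0$. Using $\frac1{m+\alpha}=\frac1m-\frac\alpha{m(m+\alpha)}$ and the bound on the Hilbert transform,
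$$\|E\|_{\ell^q\to\ell^q}\le\alpha\Big(2q+\frac{\alpha}{1-\alpha}\cdot\frac{\pi^2}3\Big)\le\alpha(2q+1)\le\frac18 .\qquad∎$$

**Proposition B.4.** If all $K+1$ estimates in an outer iteration are accurate, then
$$\frac1K\sum_{k=0}^{K-1}\operatorname{Gap}_Q(x^k)\le n\rho .$$

*Proof. Step 1: reduction to the free coordinates.* The box $Q$ contains $y^t$ and has diameter at most $1/(8\chi^2)\le1/8$.

If coordinate $i$ is fixed in Step 2 of the algorithm, (3) gives $|T_i(y^t)|\ge1/(4\chi^2)$. Hence $F_i$ has the sign of $h_i$ throughout $Q$. This coordinate contributes nothing to $\operatorname{Gap}_Q$ at points of $Q'$.

For any other coordinate, $|T_i(y^t)|\le1/4+2\chi\nu\le3/8$, so $|T_i|\le1/2$ on $Q$. Since $F_i=T_i/(1-|T_i|)$, on $Q$ we have
$$|T_i|\le|F_i|\le2|T_i|\le1,\qquad |F_i(x)-F_i(z)|\le4\|x-z\|. \tag{4}$$
From now on, vectors contain only these free coordinates. The restriction of $F$ to $Q'$ remains monotone.

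*Step 2: comparing steps with operator values.* Set $g^k=(z^k-x^k)/\gamma$. The point $z^k$ is a convex combination of points of $Q'$, so projection can only shorten each coordinate of the step. Thus
$$g_i^k=\theta_i^k\,\psi(h_i^k),\qquad\theta_i^k\in[0,1],$$
where we take $\theta_i^k=1$ if the step is not shortened. Since $(2\chi)^{1/(q-1)}=2$, we have $|g_i^k|\le2$. Define
$$f_i^k=F_i(x^k)-\big(1-(\theta_i^k)^{q-1}\big)F_i(z^k),$$
$$a_i^k=(\theta_i^k)^{q-1}\operatorname{sign}(F_i(z^k))\min\big\{|F_i(z^k)|,\,2\chi|h_i^k|\big\}.$$
If $\theta_i^k<1$, then $x_i^k$ is the endpoint toward which $-F_i(z^k)$ points. Therefore $f^k\in(F+N_{Q'})(x^k)$.

By (3) and (4), $|h_i^k|/\chi\le|F_i(z^k)|\le2\chi|h_i^k|+4\chi\nu$. The upper bound and the Lipschitz bound in (4) give
$$|f_i^k-a_i^k|\le8\gamma\sqrt n+4\chi\nu\le\rho^2 . \tag{5}$$
In particular, $|a_i^k|\le1$ and $|f_i^k|\le2$. The lower bound gives $|g_i^k|^{q-1}/\chi\le|a_i^k|\le2\chi|g_i^k|^{q-1}$. Taking roots,
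$$a_i^kg_i^k\ge0,\qquad \tfrac12|a_i^k|^{1/(q-1)}\le|g_i^k|\le2|a_i^k|^{1/(q-1)} . \tag{6}$$
The gains now enter only through a factor of two.

*Step 3: summing the monotonicity inequalities.* The operator $F+N_{Q'}$ is monotone, so
$$\sum_{k=0}^{K-1}\ \sum_{\substack{0\le l<K\\ l\ne k}}w_{|k-l|}\langle f^k,x^k-x^l\rangle=\sum_{0\le l<k<K}w_{k-l}\langle f^k-f^l,x^k-x^l\rangle\ge0 . \tag{7}$$
Extend $g,f,a$ by zero outside $\{0,\dots,K-1\}$. Set $x^l=\bar y$ for $l<0$. For $l\ge K$, continue the recursion with $x^l=z^l$. All these points lie in $Q'$.

Each inner product $\langle f^k,x^k-x^l\rangle$ has absolute value at most $n/4$. By (2), extending the inner sum in (7) to all $l\ne k$ changes the left side by at most
$$\frac n2\sum_{k=1}^Kk^{-\alpha}\le nK^{1-\alpha}.$$
Apply Lemma B.3 to each coordinate of $(\bar y-x^k)/\gamma$. The extended sum equals $-\gamma\langle f,g+Ug\rangle$, where inner products and norms now run over both time and coordinates. Hence
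$$\langle f,g+Ug\rangle\le nK^{1-\alpha}/\gamma\le nK\rho^2 .$$
Since $\|g+Ug\|_2\le2\|g\|_2\le4\sqrt{nK}$, (5) yields
$$\langle a,g+Ug\rangle\le5nK\rho^2 . \tag{8}$$

*Step 4: bounding the gap.* Put $q'=q/(q-1)\le2$ and $\Sigma=\sum_{k,i}|a_i^k|^{q'}$. By (6), $\langle a,g\rangle\ge\Sigma/2$ and $\|g\|_q\le2\Sigma^{1/q}$. Lemma B.3 and Hölder's inequality give
$$\langle a,g+Ug\rangle\ge\langle a,g\rangle-\tfrac18\|a\|_{q'}\|g\|_q\ge\Sigma/4 .$$
Together with (8) and $|a_i^k|\le1$, this implies $\|a\|_2^2\le\Sigma\le20nK\rho^2$. By Cauchy–Schwarz and (5),
$$\|f\|_1\le nK\big(\sqrt{20}\,\rho+\rho^2\big)\le6nK\rho .$$
Finally, $f^k-F(x^k)\in N_{Q'}(x^k)$, so
$$\operatorname{Gap}_Q(x^k)\le\max_{u\in Q'}\langle f^k,x^k-u\rangle\le\|f^k\|_1/8 .$$
Summing over $k$ proves the claim. ∎

### B.5 Proof of Theorem 4.5

Let $\mathcal E_t$ be the event that all estimates before outer iteration $t$ are accurate. Put $e_t=\mathbb E[\operatorname{Gap}_C(y^t)\mathbf 1_{\mathcal E_t}]$. Lemma B.2 and Proposition B.4 give $e_{t+1}\le(1-\lambda)e_t+n\rho/\lambda$. Hence
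$$e_N\le e^{-\lambda N}M+n\rho/\lambda^2\le\varepsilon\eta/2 .$$
Lemma B.1 and the choice of $b$ give $\mathbb P(\mathcal E_N^{\mathrm c})\le\eta/2$. Markov's inequality now yields $\mathbb P\{\operatorname{Gap}_C(y^N)>\varepsilon\}\le\eta$.

The algorithm makes $N(K+1)b$ calls. Each of $1/\lambda$, $1/\rho$, $1/\gamma$ and $1/\nu$ is at most $B^{O(1)}$. Thus $K\le B^{O(q)}$ and $N\le B^{O(1)}\log(e+M)$. Substituting these bounds into the definition of $b$ gives the stated complexity. ∎

### B.6 Proofs of Corollaries 4.6 and 4.7

For Corollary 4.6, let $x^\star$ be the given zero and $C=y^0+[-2R,2R]^n$. For every $x\in C$, the point $x^\star-R\operatorname{sign}F(x)$ belongs to $C$. Monotonicity gives
$$\operatorname{Gap}_C(x)\ge\langle F(x),x-x^\star\rangle+R\|F(x)\|_1\ge\|F(x)\| .$$
Apply Theorem 4.5 with $R_C=4R\sqrt n$ and $M=2R\|F(y^0)\|_1$.

For Corollary 4.7, let $Q_t$ be the box used in iteration $t$. That iteration contains an inaccurate estimate with probability at most $(t+1)^{-2}$. By Borel–Cantelli, almost surely only finitely many iterations do. By Proposition B.4, the sum of $\operatorname{Gap}_{Q_t}(y^{t+1})$ over the other iterations has finite expectation. Thus $\operatorname{Gap}_{Q_t}(y^{t+1})\to0$ almost surely, and Lemma B.2 gives $\operatorname{Gap}_C(y^t)\to0$. The gap is continuous on the compact set $C$ and vanishes exactly at solutions, which proves the claim. ∎

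## C The lower bound

We first build a Lipschitz map whose approximate fixed points lie at the end of a hidden path. We then rescale the coordinates of its residual to obtain a Minty operator. Throughout, $c_0=10^{-3}$, $m=3(J+1)$ and $\operatorname{cl}(t)=\min\{1,t_+\}$.

### C.1 A hidden path

Let $v_1,\dots,v_m$ be independent and uniform on $\{\pm n^{-1/2}\}^n$, and let $v_0=0$. Let $\Gamma$ be the piecewise affine path with $\Gamma(j)=v_j$, extended by constants outside $[0,m]$. Define the event
$$\mathcal O=\big\{|\langle v_i,v_j\rangle|\le1/100\text{ for all }i\ne j\big\}.$$

On $\mathcal O$, a combination of at most four of $v_1,\dots,v_m$ has norm at least $0.98$ times the norm of its coefficient vector. Consequently,
$$\|\Gamma(t)-\theta\,\Gamma(s)\|\ge\tfrac23\qquad\text{if }t\in[j,j+1],\ 1\le j<m,\ s\le j-1,\ \theta\in[0,1], \tag{9}$$
$$\|\Gamma(t)-\Gamma(s)\|\ge\tfrac25\min\{|t-s|,1\}\qquad\text{for }s,t\in[0,m]. \tag{10}$$
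In (9), the two coefficient vectors have disjoint supports, and the first has norm at least $1/\sqrt2$. This also proves (10) for nonadjacent segments. On a single segment, (10) is immediate. For $s=j-a$ and $t=j+b$ on adjacent segments, the coefficients of $v_j$ and $v_{j+1}$ in the difference are $a-b$ and $b$. Their Euclidean norm is at least $(a+b)/\sqrt5$, which suffices.

Let $d(x)=\min_{t\in[0,m]}\|x-\Gamma(t)\|$. When $d(x)<0.03$, define
$$\pi(x)=\min\big\{t+5\|x-\Gamma(t)\|\ :\ t\in[0,m],\ \|x-\Gamma(t)\|\le\tfrac15\big\},$$
$$\Phi(x)=\operatorname{cl}\big(2-100d(x)\big)\ \Gamma\Big(\pi(x)+1-4\operatorname{cl}\big(100d(x)\big)\Big).$$
Otherwise set $\Phi(x)=0$. Always $\|\Phi(x)\|_\infty\le n^{-1/2}$. Write $\Phi_j$ for the same construction using only $v_1,\dots,v_j$.

**Lemma C.1.** On $\mathcal O$, the map $\Phi$ is Lipschitz with an absolute constant. If, moreover, $0\le j\le m-3$ and $\langle x,v_i\rangle\le\|x\|/10$ for all $i>j$, then
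$$\Phi(x)=\Phi_{j+3}(x)\qquad\text{and}\qquad\|x-\Phi(x)\|>c_0 .$$

*Proof. Lipschitz continuity.* Let $d=d(x)<0.03$, attained at $t_0$. Take $t$ admissible in the definition of $\pi(x)$, and put $r=\|x-\Gamma(t)\|$. Since $r+d<2/5$, (10) gives $|t-t_0|\le\frac52(r+d)$. Thus $t+5r\ge t_0+\frac52(r-d)$. Comparing with the choice $t=t_0$, we obtain
$$t_0\le\pi(x)\le t_0+5d, \tag{11}$$
and every minimizer has $r\le3d<0.09$. A minimizer therefore stays admissible when $x$ moves by at most $0.1$. So $\pi$ is locally $5$-Lipschitz on $\{d<0.03\}$. The function $d$ is $1$-Lipschitz, $\Gamma$ is bounded and $2$-Lipschitz, and $\Phi=0$ on $\{d\ge0.02\}$. The first claim follows.

*Locality.* For $t\ge j+1$, the hypothesis and (9) give
$$\|x-\Gamma(t)\|^2\ge\|x\|^2-\|x\|/5+4/9>1/25 .$$
If $d(x)\ge0.02$, both $\Phi(x)$ and $\Phi_{j+3}(x)$ vanish. Otherwise $d(x)$ and $\pi(x)$ involve only parameters below $j+1$. By (11), $\Gamma$ is then evaluated below $j+3$. Hence the two maps agree at $x$.

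*Displacement.* Suppose that $\|x-\Phi(x)\|\le c_0$. If $\Phi(x)$ lies on the path, this forces $d\le c_0$. There are three cases.

- If $d\ge0.02$, then $\Phi(x)=0$ lies on the path, a contradiction.
- If $d\le0.01$, then $\Phi(x)=\Gamma(s)$ with $s=\pi(x)+1-400d$, so $d\le c_0$. By (11) and $t_0<j+1\le m-2$, we have $t_0+0.6\le s\le m$. Now (10) gives $0.24\le\|\Gamma(s)-\Gamma(t_0)\|\le2c_0$, a contradiction.
- If $0.01<d<0.02$, then $\Phi(x)=\theta\,\Gamma(s)$ with $\theta\in[0,1]$ and $s=\pi(x)-3\le t_0-2.9$. For $s\le1$, this point lies on the first segment of the path, a contradiction. For $s>1$, (9) gives $\|x-\Phi(x)\|\ge2/3-d>c_0$, again a contradiction. ∎

### C.2 Rescaling to a Minty operator

Let $u$ be uniform on $\{\pm n^{-1/2}\}^n$ and independent of the path. Set
$$\delta=1-1/\chi\le\tfrac12,\qquad\vartheta=c_0\delta/32,\qquad x^\star=2u/\delta .$$
For $z\in\mathbb R^n$, define
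$$s(z)=\big(\langle z,u\rangle-\vartheta\|z\|\big)_+,\qquad z'=z-s(z)u,\qquad V(z)_i=z_i'-\delta\operatorname{sign}(u_i)\,|z_i'|,$$
$$a(z)=\big(\min\{\|z\|,1\}-2s(z)-c_0/2\big)_+,\qquad \zeta(z)=\operatorname{cl}\big(s(z)+(c_0-\|z\|)_+\big).$$
With $z=x-\Phi(x)$ and $\mathbb B$ the unit ball, put
$$F(x)=a(z)\frac{V(z)}{\|z\|}+\zeta(z)\,P_{\mathbb B}(x-x^\star). \tag{12}$$
The first term is understood to be zero when $a(z)=0$.

**Lemma C.2.** On $\mathcal O$, the operator $F$ is bounded and Lipschitz, with absolute constants. Moreover, $\langle F(x),x-x^\star\rangle>0$ for all $x\ne x^\star$, and $x^\star$ is the unique zero of $F$.

*Proof.* The maps $s,V,a,\zeta$ have absolute Lipschitz constants. The map $V$ is positively homogeneous, and $a(z)\le\min\{\|z\|,1\}$. For nonzero $z,\bar z$,
$$\|z\|\,\Big\|\frac z{\|z\|}-\frac{\bar z}{\|\bar z\|}\Big\|\le2\|z-\bar z\| .$$
Hence $a(z)V(z/\|z\|)$ is bounded and Lipschitz in $z$. The second term of (12) is a product of bounded Lipschitz maps. Lemma C.1 now gives the first claim.

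Suppose $a(z)>0$, and abbreviate $s=s(z)$ and $V=V(z)$. Then
$$\|z\|>c_0/2,\qquad s<\tfrac12,\qquad\|z'\|\ge\|z\|/2,\qquad\langle z',u\rangle\le\vartheta\|z\| .$$
Put $\ell=\|z'\|_1/\sqrt n$. We have $x-x^\star=z'+\Phi(x)-(2/\delta-s)u$, and
$$\langle V,z'\rangle\ge(1-\delta)\|z'\|^2\ge\frac{\|z\|^2}8,\qquad\langle V,\Phi(x)\rangle\ge-\frac32\ell,\qquad-\langle V,u\rangle\ge\delta\ell-\vartheta\|z\| .$$
Therefore
$$\langle V,x-x^\star\rangle\ge\frac{\|z\|^2}8-\frac{c_0\|z\|}{16}+\Big(\frac12-s\delta\Big)\ell>0 .$$

The second term of (12) always has a nonnegative inner product with $x-x^\star$. If $a(z)=0$, then $s(z)>0$ or $\|z\|\le c_0/2$, so $\zeta(z)>0$. This proves the strict inequality for every $x\ne x^\star$.

Finally, take $x=x^\star-tF(x^\star)$ and let $t\downarrow0$. Continuity gives $F(x^\star)=0$. ∎

Call $x$ *regular* if $s(z)=0$ and $\|z\|\ge c_0$. Define
$$H(z)=\big(\min\{\|z\|,1\}-c_0/2\big)_+\frac z{\|z\|},\qquad H(0)=0 .$$
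This map does not involve $u$. At a regular point,
$$F_i(x)=\big(1-\delta\operatorname{sign}(u_iz_i)\big)H_i(z),\qquad\|F(x)\|\ge c_0/4 . \tag{13}$$

### C.3 Proof of Theorem 4.1

Let $L_*$ be the Lipschitz constant in Lemma C.2, and put $r=\delta R/2$ and $\kappa=L_0r/L_*$. The hard operator is $\widetilde F(y)=\kappa F(y/r)$. On $\mathcal O$ it satisfies items 1 and 2 of the theorem. We describe each query $y$ by the rescaled point $x=y/r$.

At a regular point, the oracle returns $\mathcal K(\kappa H(z))$. Elsewhere it returns $\mathcal K(\kappa F(x))$. By (13), each nonzero $H_i$ equals $F_i$ times a factor in $[1/\chi,\chi]$. Multiplying a coordinate by $\theta>0$ multiplies its image under $\mathcal K$ by a factor between $1$ and $\theta$. Thus this is a rescaled oracle with $\tau=0$.

Treat the output as query number $J+1$. Consider an *ideal run*, in which query $x^k$ receives the answer
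$$\mathcal K(\kappa H(z^k)),\qquad z^k=x^k-\Phi_{3k}(x^k).$$
In this run, $x^k$ is independent of $v_i$ for $i>3(k-1)$, and $z^k$ is independent of $u$. Let $\mathcal G$ be the event that $\mathcal O$ holds and that, for $1\le k\le J+1$,
$$\langle x^k,v_i\rangle\le\|x^k\|/10\quad\text{for all }i>3(k-1),\qquad\langle z^k,u\rangle\le\vartheta\|z^k\| .$$
For a fixed vector $w$ and uniform $v\in\{\pm n^{-1/2}\}^n$, Hoeffding's inequality gives $\mathbb P\{\langle w,v\rangle>t\|w\|\}\le e^{-nt^2/2}$. Since $\vartheta\le1/100$, a union bound yields
$$\mathbb P(\mathcal G^{\mathrm c})\le3m^2e^{-n\vartheta^2/2}=27(J+1)^2e^{-n\vartheta^2/2}.$$

On $\mathcal G$, Lemma C.1 shows that each $x^k$ is regular and that its ideal answer equals its real answer. By induction, the real and ideal runs with the same random seed coincide. By (13), the output then satisfies
$$\|\widetilde F(\hat x)\|\ge\frac{\kappa c_0}4=\frac{c_0}{8L_*}\,\delta L_0R .$$

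Because $\mathcal G\subseteq\mathcal O$, we have $\mathbb P(\mathcal G\mid\mathcal O)\ge\mathbb P(\mathcal G)$. Averaging gives a fixed path in $\mathcal O$ and a fixed $u$ for which the last inequality holds with probability at least $\mathbb P(\mathcal G)$. (If $\mathbb P(\mathcal O)=0$, the claimed probability bound is at least one, and any operator satisfying items 1 and 2 will do.) Since $\delta\ge(\chi-1)/2$, the theorem follows for a sufficiently small absolute $c$. ∎

### C.4 Proof of Corollary 4.2

Choose $A\ge2L_0/L_1$ such that $A\ge2\sup\|\widetilde F\|_\infty$ for every instance in $\mathcal O$. At regular points put $A_i=(1-\delta\operatorname{sign}(u_iz_i))A$. Elsewhere put $A_i=A$.

Let the coordinates $G_i$ be independent, with values $\pm A_i$ and means $\widetilde F_i$. This is possible because $A_i\ge A/2\ge|\widetilde F_i|$. Since $L_1A_i\ge L_0$, the two-sample estimator in the corollary equals $\operatorname{sign}(G_i)/L_1$.

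At a regular point, (13) gives $\mathbb E\operatorname{sign}G_i=\kappa H_i(z)/A$. The law of either answer therefore depends only on $H(z)$. The proof of Theorem 4.1 applies after coupling the oracle randomness in the real and ideal runs. ∎

### C.5 Proof of Proposition 4.3

Put $\epsilon=\chi-1\le0.1$, so that $\|\widehat T-T\|\le\epsilon\|T\|$. Consider an iterate $x$ with $\|x-x^\star\|\le R$ and $t=\|T(x)\|>21\epsilon R$. Let $z$ be its extrapolated point and $x^+$ the next iterate.

Lipschitz continuity gives $\|T(z)-T(x)\|\le0.275\,t$. Hence $\|T(z)\|\le1.3\,t$ and $\|\widehat T(z)\|\le1.5\,t$. By (1),
$$\langle T(z),x-x^\star\rangle\ge\tfrac14\langle T(z),\widehat T(x)\rangle\ge\tfrac14(0.9-0.275\cdot1.1)\,t^2\ge t^2/8 .$$
It follows that $\langle\widehat T(z),x-x^\star\rangle\ge t^2/8-1.3\,\epsilon tR\ge t^2/16$, and therefore
$$\|x^+-x^\star\|^2\le\|x-x^\star\|^2-\frac{t^2}{576}\le\|x-x^\star\|^2-\frac{\epsilon^2R^2}2 .$$
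Starting from $x^0$, this can happen at most $2/\epsilon^2$ times in succession. Since $F=L_0T$, the claim follows. ∎
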